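# The Cost of Nonlinear Downsampling for Multi-Scale Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-scale Langevin samplers downsample the data, add Gaussian noise, and run a diffusion at each resolution. One expects the coarse diffusion to mix at least as quickly as the fine one, because downsampling brings points closer together. We ask whether this is so. First, we show that it is true for affine contractions and false for every other pooling rule. For max-pooling, the ReLU, or any other non-affine Lipschitz map applied block by block, the fine target can be uniformly close to a Gaussian while the coarse target has relaxation time exponential in the number of pixels. Second, we determine the worst-case slowdown under the manifold hypothesis. On every closed manifold of dimension $d'\ge2$, if the fine relaxation time is at most $K$ times the noise variance, the largest possible slowdown factor has order exactly $(\log K)^{d'/2}$. The upper bound does not involve the ambient dimension. The log-Sobolev constant obeys the same bound with one further additive term, which cannot be removed.

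## 1 Introduction

Score-based generative models learn the score of a noisy version of the data and use it to drive a Markov chain, as in the annealed Langevin dynamics of Song and Ermon [18]. For images this chain is expensive, and it is attractive to do part of the work at low resolution. Block, Mroueh, Rakhlin and Ross [7] proposed such a multi-resolution sampler. In its support they observed that pushing a distribution forward by a contraction does not increase its log-Sobolev constant, and they pointed out that this covers nonlinear maps such as regularized ReLU networks [7, Proposition 2 and Remark 1]. Adding noise of variance $\sigma^2$ then increases the constant by at most $2\sigma^2$ [7, Lemma 1].

These two facts compare the coarse diffusion with the *noiseless* data. The noiseless constant may be huge or infinite, which is one reason for adding noise in the first place. The two diffusions that the algorithm runs both have noisy targets, and since nonlinear downsampling does not commute with noise, the coarse target is not the downsampled fine target. This leads to our question: **if Langevin dynamics mixes quickly at full resolution, must it mix quickly at low resolution?**

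Earlier work suggests a positive answer. Motivated by the Kneser–Poulsen conjecture, Aishwarya et al. [1] asked how contracting a distribution before adding noise affects its entropy. Aishwarya and Li proved that for Gaussian noise all Rényi entropies are monotone under every contraction [2], and they recently extended this to larger classes of internal energies [3]. Our question is the spectral counterpart of theirs. The known bounds on the Poincaré and log-Sobolev constants of Gaussian convolutions do not address it. Those of [6, 9] grow exponentially in the squared radius of the support divided by $\sigma^2$, and the monotonicity theorem of [13] varies the noise for a fixed log-concave measure. We know of no earlier comparison between these constants for the two noisy targets.

We show that the spectral counterpart fails for every non-affine pooling rule, by a factor exponential in the dimension. The manifold hypothesis limits the damage: the loss is then exponential only in the intrinsic dimension, and polylogarithmic in the fine relaxation time. We find the exact power of the logarithm for every closed manifold of dimension at least two.

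Section 2 fixes notation. Section 3 treats downsampling without geometric assumptions, and Section 4 gives the matching bounds for data on a manifold. The proofs are in the appendices.

## 2 Setup and Preliminaries

Let $g_{\sigma^2}$ be the centred Gaussian density with covariance $\sigma^2I$, and let $p$ be a probability measure on $\mathbb R^d$. A *downsampling map* is a 1-Lipschitz map $P:\mathbb R^d\to\mathbb R^m$, with $m$ arbitrary. Writing $q=P_\#p$, the fine and coarse targets are
$$p_{\sigma^2}=p*g_{\sigma^2},\qquad q_{\sigma^2}=q*g_{\sigma^2}.$$

**Definition 1.** For a probability density $\nu$, let $\mathcal E_\nu(f)=\int|\nabla f|^2d\nu$. The Poincaré constant $c_{PI}(\nu)$ and the log-Sobolev constant $c_{LS}(\nu)$ are the smallest numbers such that, for all bounded Lipschitz $f$,
$$\operatorname{Var}_\nu(f)\le c_{PI}(\nu)\,\mathcal E_\nu(f),\qquad \operatorname{Ent}_\nu(f^2)\le c_{LS}(\nu)\,\mathcal E_\nu(f).$$

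The first is the relaxation time of the diffusion $dX_t=\nabla\log\nu(X_t)dt+\sqrt2\,dB_t$, and the second governs its decay in relative entropy. We always have
$$2\sigma^2\le 2c_{PI}(p_{\sigma^2})\le c_{LS}(p_{\sigma^2}),$$
with equality when $p$ is a point mass. Throughout, we consider continuous time and exact scores.

## 3 Multi-Resolution Sampling in High Dimension

For subsampling and average pooling, the expected comparison is an easy consequence of tensorization.

**Proposition 1.** *If $P$ is an affine downsampling map, then $c_{PI}(q_{\sigma^2})\le c_{PI}(p_{\sigma^2})$ and $c_{LS}(q_{\sigma^2})\le c_{LS}(p_{\sigma^2})$ for all $p$ and $\sigma$.*

Now view an image as $n$ blocks of $b$ pixels, and apply a fixed pooling rule to each block.

**Theorem 1.** *Let $\pi:\mathbb R^b\to\mathbb R^{b'}$ be 1-Lipschitz and not affine, and let $P(x_1,\dots,x_n)=(\pi(x_1),\dots,\pi(x_n))$. For any $\sigma,\sigma',s>0$ there is $\eta>0$ such that, for all large $n$, some smooth positive density $p$ on $\mathbb R^{bn}$ satisfies*
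$$\sup_y\left|\frac{p_{\sigma^2}(y)}{g_{\sigma^2+s^2}(y)}-1\right|\le e^{-\eta n}\qquad\text{and}\qquad c_{PI}(q_{\sigma'^2})\ge\sigma'^2e^{\eta n}.$$

The first inequality gives $c_{LS}(p_{\sigma^2})\le(2+o(1))(\sigma^2+s^2)$. Since $s$ is arbitrary, the fine diffusion is almost as fast as any at this noise level can be. The coarse diffusion is exponentially slow even if it is given a much larger noise level $\sigma'$, and even if $\pi$ is analytic with a tiny Lipschitz constant.

The proof hides a word of an error-correcting code in a high-frequency oscillation of the data density. Noise erases the oscillation, but a nonlinear map first moves part of it to low frequencies. As in Wyner's wiretap construction [20], we choose the rate of the code so that the word is invisible at the fine scale and decodable at the coarse scale. Each codeword then becomes a trap for the coarse diffusion.

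## 4 The Manifold Hypothesis

Recall that the reach of a set is the largest $\tau$ such that every point at distance less than $\tau$ from the set has a unique nearest point in it. Let $\omega_{d'}$ be the volume of the unit ball of $\mathbb R^{d'}$.

**Assumption 1.** The measure $p$ is supported on a smooth closed submanifold $M\subset\mathbb R^d$ of dimension $d'\ge2$ and reach $\tau$, contained in a ball of radius $\rho$. We put
$$\Lambda=\max\left\{1,\frac{\operatorname{vol}(M)}{\omega_{d'}\tau^{d'}}\right\}.$$

The number $\Lambda$ is scale invariant and does not involve $\sigma$. Nothing else is assumed about $p$, which may be multimodal or even an empirical measure.

**Theorem 2.** *There is a universal constant $C$ with the following property. Under Assumption 1, let*
$$\Gamma(t)=\Lambda\left[C\left(1+\frac{\log(\Lambda t)}{d'}\right)\right]^{d'/2},\qquad t\ge1 .$$
*Then for every $\sigma>0$ and every downsampling map,*
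$$c_{PI}(q_{\sigma^2})\le\Gamma\!\left(\frac{c_{PI}(p_{\sigma^2})}{\sigma^2}\right)c_{PI}(p_{\sigma^2}),\tag{1}$$
$$c_{LS}(q_{\sigma^2})\le\Gamma\!\left(\frac{c_{LS}(p_{\sigma^2})}{\sigma^2}\right)c_{LS}(p_{\sigma^2})+\Gamma(1)\rho^2.\tag{2}$$

Neither $d$ nor $m$ appears. On a fixed manifold, a mixing bound polynomial in $1/\sigma$ passes to every coarse scale at the cost of a factor $\log^{d'/2}(1/\sigma)$. In comparison, [7] bounds $c_{LS}(q_{\sigma^2})$ by $c_{LS}(p)+2\sigma^2$, which is infinite when the support of $p$ is disconnected. The bound from [9] is $12(4\rho^2+\sigma^2)e^{4\rho^2/\sigma^2}$.

**Remark 1.** The proof of (1) also applies to arbitrary measures on $\mathbb R^d$, $d\ge3$, with $\Lambda=1$ and $d'=d-1$. Together with Theorem 1, this shows that the supremum of $c_{PI}(q_{\sigma^2})$ over all $P$ and all $p$ with $c_{PI}(p_{\sigma^2})\le2\sigma^2$ is $\sigma^2e^{\Theta(d)}$.

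The power of the logarithm is attained on every manifold, by a distance function.

**Theorem 3.** *Let $M\subset\mathbb R^d$ be any smooth closed submanifold of dimension $d'\ge1$. There are $x_0\in M$ and $c>0$ such that the following holds for $P(x)=|x-x_0|$. For every large $K$ there are $\sigma>0$ and a probability density $p$ on $M$ with*
$$c_{PI}(p_{\sigma^2})\le K\sigma^2,\qquad c_{PI}(q_{\sigma^2})\ge c\,(\log K)^{d'/2}\,c_{PI}(p_{\sigma^2}).$$
*The same two inequalities hold with $c_{LS}$ in place of $c_{PI}$.*

**Corollary 1.** *For every smooth closed submanifold $M$ of dimension $d'\ge2$, as $K\to\infty$,*
$$\sup\frac{c_{PI}(q_{\sigma^2})}{c_{PI}(p_{\sigma^2})}\asymp(\log K)^{d'/2},$$
*with constants depending on $M$. The supremum is over all $\sigma$, all downsampling maps, and all $p$ on $M$ with $c_{PI}(p_{\sigma^2})\le K\sigma^2$.*

The exponent has a simple meaning. A barrier that takes time $K\sigma^2$ to cross lies about $r=\sqrt{2\log K}$ standard deviations from a mode. At that distance, exit directions more than $1/r$ apart act as separate routes. A manifold offers about $r^{d'}$ such routes, and a contraction can merge them into one.

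Finally, the additive term in (2) reflects a real difference between the two constants.

**Proposition 2.** *Suppose that $M$ contains a flat two-dimensional disc of radius 2 centred at the origin, and let $P(x)=|x|$. There are universal $c,C>0$ such that, for all small $\sigma$, some $p$ on $M$ has*
$$c_{LS}(p_{\sigma^2})\le C\sigma^2,\qquad c_{LS}(q_{\sigma^2})\ge c .$$

In this example, (1) shows that downsampling changes the relaxation time by a bounded factor. It multiplies the log-Sobolev constant by a factor of order $\sigma^{-2}$.

## 5 Discussion

Affine downsampling never slows Langevin dynamics. A nonlinear pooling layer or a learned Lipschitz encoder carries no such guarantee, and the intrinsic geometry of the data controls how much can be lost. Our lower bounds are worst-case statements, and the rate $\eta$ in Theorem 1 may be very small, so they do not predict a slowdown on any particular data set.

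Two points remain open. For curves, the proof of Theorem 2 gives a factor $\log K$, while Theorem 3 gives $\sqrt{\log K}$. We also have not determined the best dependence on $\Lambda$.

## A Prerequisite Functional Inequalities

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The vectors $Z,Z'$ are independent standard Gaussians, and $\gamma=g_1$. The following facts are standard; see [5, Chapters 4 and 5].

**(F1)** Each of $c_{PI},c_{LS}$ for a product measure is the maximum over the factors. An $L$-Lipschitz push-forward multiplies each by at most $L^2$.

**(F2)** (Holley–Stroock.) If $a\le d\nu/d\mu\le b$, the constants of $\nu$ are at most $b/a$ times those of $\mu$.

**(F3)** (Rothaus.) If $\operatorname{Ent}_\nu(f^2)\le a\,\mathcal E_\nu(f)+b\int f^2d\nu$ for all $f$, then $c_{LS}(\nu)\le a+(b+2)c_{PI}(\nu)$.

**(F4)** For an event $B$ of probability $\alpha$, the variational formula for entropy gives
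$$\log(1/\alpha)\,\mathbb E[f^21_B]\le\operatorname{Ent}(f^2)+(\log2)\,\mathbb Ef^2 .$$
If $f$ vanishes off $B$, the last term can be dropped, by Jensen's inequality.

We also use three facts about Gaussian measure.

**(G1)** (Neyman–Pearson; see [11].) If $\mathbb P(z+Z\in S)\ge\Phi(t)$, then $\mathbb P(z'+Z\in S)\ge\Phi(t-|z-z'|)$.

**(G2)** (Ehrhard [12].) Let $h$ be bounded and Lipschitz, and let $Q(t)$ be the $\Phi(t)$-quantile of $h(Z)$. Then $\operatorname{Lip}(Q)\le\operatorname{Lip}(h)$ and $\int Q'^2\varphi\le\mathbb E|\nabla h(Z)|^2$.

**(G3)** (Talagrand [19, Theorem 2.4].) Let $B>1$, and let $\Theta$ be a set of unit vectors that can be covered by $(B/\varepsilon)^k$ balls of radius $\varepsilon$ for each $\varepsilon<1$. Then, with $C$ universal,
$$\mathbb P\Big(\sup_{\theta\in\Theta}\langle Z,\theta\rangle\ge t\Big)\le\Big(\frac{CBt}{\sqrt k}\Big)^k\bar\Phi(t)\qquad\text{for }t\ge1+\sqrt k .$$

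In (G2), put $v=Q-Q(0)$. The Gaussian Poincaré inequality, applied to the odd extension of $v$ from each half-line, gives $\int v^2\varphi\le\int v'^2\varphi$. Integration by parts gives $\int t^2v^2\varphi=\int(v^2+2tvv')\varphi$, and hence $\int t^2v^2\varphi\le\int(2v^2+4v'^2)\varphi$. Therefore
$$\int(Q(t)-Q(0))^2(1+t^2)\varphi(t)\,dt\le7\,\mathbb E|\nabla h(Z)|^2.\tag{3}$$

The next lemma is a version of the defective log-Sobolev inequality in [9].

**Lemma 1.** *If the support of $\mu$ has diameter at most $D$ and $\nu=\mu*\gamma$, then*
$$\operatorname{Ent}_\nu(h^2)\le4\mathcal E_\nu(h)+D^2\int h^2d\nu.$$

*Proof.* Let $G(x)=\mathbb Eh^2(x+Z)$ and $e(x)=\mathbb E|\nabla h(x+Z)|^2$. By the Gaussian log-Sobolev inequality and Jensen's inequality,
$$\operatorname{Ent}_\nu(h^2)\le2\mathcal E_\nu(h)+\operatorname{Ent}_\mu(G)\le2\mathcal E_\nu(h)+\iint G(x)\log\frac{G(x)}{G(x')}\,d\mu(x)d\mu(x').$$
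Put $m_x=\mathbb E[Zh^2(x+Z)]/G(x)$. Integration by parts and Cauchy–Schwarz give $|m_x|^2\le4e(x)/G(x)$. For $v=x'-x$, Jensen's inequality gives $\log(G(x')/G(x))\ge\langle m_x,v\rangle-|v|^2/2$. So the integrand is at most $G(x)(|m_x|^2/2+|v|^2)\le2e(x)+D^2G(x)$. ∎

## B Proofs from Section 3

*Proof of Proposition 1.* After a translation, $P$ is a matrix of norm at most 1. Let $R=(I-PP^\top)^{1/2}$. The linear map $(y,z)\mapsto Py+Rz$ has norm 1 and sends $p_{\sigma^2}\otimes g_{\sigma^2}$ to $q_{\sigma^2}$. The constants of $p_{\sigma^2}$ are at least those of $g_{\sigma^2}$, so (F1) gives the claim. ∎

Nonlinearity enters Theorem 1 only through the following lemma. Its proof uses entire functions in the manner of Cramér's decomposition theorem.

**Lemma 2.** *Let $T:\mathbb R^b\to\mathbb R$ be Lipschitz and not affine, let $X\sim g_{s^2}$, and let $F(\omega)=\mathbb Ee^{iT(X)-i\langle\omega,X\rangle}$. Then $|F(\omega)|e^{\alpha|\omega|^2}$ is unbounded for every $\alpha>0$.*

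*Proof.* Suppose it is bounded. Fourier inversion extends $e^{iT}g_{s^2}$ to an entire function on $\mathbb C^b$ bounded by $Ce^{|z|^2/(4\alpha)}$. Hence $e^{iT}$ extends to an entire function $U$ with $|U(z)|\le Ce^{C|z|^2}$.

The identity $U(z)\overline{U(\bar z)}=1$ holds on $\mathbb R^b$, and so on $\mathbb C^b$. Thus $U$ has no zeros, and $U=e^G$ with $G$ entire and $\operatorname{Re}G\le C+C|z|^2$. By the Borel–Carathéodory inequality on complex lines through the origin, $G$ is a polynomial of degree at most two. On $\mathbb R^b$ the continuous function $G-iT$ takes values in $2\pi i\mathbb Z$, so it is constant. Therefore $T$ is a Lipschitz polynomial, and so it is affine. ∎

*Proof of Theorem 1.* **One block.** We first construct two laws on $\mathbb R^b$ that noise makes almost identical but that $\pi$ separates. Pairs of this kind are familiar from the estimation of nonsmooth functionals [14].

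Let $T$ be a non-affine coordinate of $\pi$, and let $X\sim g_{s^2}$. For $\omega\ne0$ put
$$\eta=\exp\Big(-\frac{s^2\sigma^2|\omega|^2}{2(s^2+\sigma^2)}\Big),\qquad H(x)=\tfrac12\big(e^{-i\langle\omega,x\rangle}-e^{-s^2|\omega|^2/2}\big).$$
Then $|H|<1$ and $\mathbb EH(X)=0$. Given $X+\sigma Z$, the vector $X$ is Gaussian with covariance $\frac{s^2\sigma^2}{s^2+\sigma^2}I$. Hence $|\mathbb E[H(X)\mid X+\sigma Z]|\le\eta$.

By Lemma 2 there are arbitrarily large $\omega$ with $|F(\omega)|\ge\eta^{1/4}$. For these, with $N$ an independent standard normal variable,
$$\big|\mathbb E\big[H(X)e^{i(T(X)+\sigma'N)}\big]\big|\ge\tfrac12e^{-\sigma'^2/2}(\eta^{1/4}-\eta).$$
So there are $\zeta\in\{\pm\operatorname{Re}H,\pm\operatorname{Im}H\}$ and $\psi\in\{\cos,\sin\}$ with
$$\delta:=\mathbb E[\zeta(X)\psi(T(X)+\sigma'N)]\ge\tfrac18e^{-\sigma'^2/2}(\eta^{1/4}-\eta).$$
Fix such an $\omega$, large enough that $\eta\le1/100$ and $\delta^2\ge360\eta$. The two densities $(1\pm\zeta)g_{s^2}$ satisfy
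$$((1\pm\zeta)g_{s^2})*g_{\sigma^2}=(1\pm\bar\zeta)\,g_{s^2+\sigma^2}$$
for a function $\bar\zeta$ with $|\bar\zeta|\le\eta$.

**The code.** Let $j=\lceil3\eta n/\log2\rceil$, so that $e^{3\eta n}\le2^j\le2e^{3\eta n}$. Let $\mathcal C$ be the subgroup of $\{\pm1\}^n$ generated by $j$ independent uniform elements. Let $\mathcal C^\perp$ consist of the sets $S\subset[n]$ with $\prod_{i\in S}u_i=1$ for all $u\in\mathcal C$. Each nonempty $S$ belongs to $\mathcal C^\perp$ with probability $2^{-j}$, so
$$\mathbb E\sum_{\emptyset\ne S\in\mathcal C^\perp}\eta^{|S|}\le2^{-j}(1+\eta)^n\le e^{-2\eta n}.$$
The product of any nonempty subset of the generators is uniform, so its coordinate sum exceeds $n/2$ with probability at most $e^{-n/8}$. By Markov's inequality and a union bound, for large $n$ there is a code with $|\mathcal C|=2^j$ and
$$\sum_{\emptyset\ne S\in\mathcal C^\perp}\eta^{|S|}\le e^{-\eta n},\qquad\langle u,v\rangle\le n/2\quad\text{for distinct }u,v\in\mathcal C .$$
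Define
$$p(x)=\frac1{|\mathcal C|}\sum_{u\in\mathcal C}\prod_{i=1}^n(1+u_i\zeta(x_i))\,g_{s^2}(x_i).$$

**The fine scale.** Expanding the product gives a sum over the dual code, as in lattice smoothing [16]:
$$\frac{p_{\sigma^2}(y)}{g_{s^2+\sigma^2}(y)}=\sum_{S\in\mathcal C^\perp}\prod_{i\in S}\bar\zeta(y_i).$$
This differs from 1 by at most $e^{-\eta n}$.

**The coarse scale.** For $y\in\mathbb R^{b'n}$, let $t_i$ be the coordinate of the $i$th block that corresponds to $T$. Put $\psi_0=\mathbb E\psi(T(X)+\sigma'N)$ and
$$S_v(y)=\frac1n\sum_iv_i(\psi(t_i)-\psi_0),\qquad v\in\mathcal C.$$
Each $S_v$ is $n^{-1/2}$-Lipschitz. Under the component $u$ of the mixture $q_{\sigma'^2}$, the blocks are independent and $S_v$ has mean $\delta\langle u,v\rangle/n$. By Hoeffding's inequality, except with probability $2^je^{-n\delta^2/72}\le2e^{-2\eta n}$,
$$S_u>5\delta/6\qquad\text{and}\qquad S_v<2\delta/3\quad\text{for all }v\ne u .$$

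Let $\mathcal C_0$ contain half of the codewords. Let $\chi$ equal 0 below $2\delta/3$, equal 1 above $5\delta/6$, and be linear in between. Set $h=\chi(\max_{v\in\mathcal C_0}S_v)$. On the event above, $h$ is locally constant and equal to $1_{\{u\in\mathcal C_0\}}$. Hence, under $q_{\sigma'^2}$,
$$\operatorname{Var}(h)\to\frac14,\qquad\mathcal E(h)\le\frac{72}{\delta^2n}e^{-2\eta n}.$$
The claimed lower bound follows for large $n$. ∎

## C Proof of the Upper Bound from Section 4

By scaling we take $\sigma=1$. Write $k=d'$, $\nu=p*\gamma$ and $\nu'=q*\gamma$. For $X\sim p$ independent of $Z,Z'$, let
$$Y=X+Z\sim\nu,\qquad Y'=P(X)+Z'\sim\nu'.$$
In this appendix $C$ denotes universal constants, and $\|h\|$ is the norm of $L^2(\nu')$.

The shape of the manifold enters only through its sets of chord directions,
$$\Theta_x=\Big\{\frac{x'-x}{|x'-x|}:x'\in M\setminus\{x\}\Big\}.$$
For $x\in M$ and $y\in\mathbb R^d$, define
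$$w(x,y)=\max\Big\{0,\ \sup_{\theta\in\Theta_x}\langle y-x,\theta\rangle\Big\}.$$
This function is 1-Lipschitz in $y$. Using the chord between $x$ and $x'$ in both suprema gives
$$|x-x'|\le w(x,y)+w(x',y).\tag{4}$$
So $w$ can stand in for the distance from $x$ to $y$. Unlike that distance, it does not see the ambient dimension.

**Lemma 3.** *For $x\in M$ and $t\ge0$,*
$$\mathbb P\big(w(x,x+Z)>t\big)\le\Lambda C^k(1+t/\sqrt k)^k\,\bar\Phi(t).$$

*Proof.* We claim that $\Theta_x$ can be covered by $\Lambda(C/\varepsilon)^k$ balls of radius $\varepsilon$, for each $\varepsilon<1$. Given this, (G3) proves the lemma for $t\ge1+\sqrt k$. For smaller $t$ it holds because $\bar\Phi(t)\ge C^{-k}$.

The claim is scale invariant, so let $\tau=1$. We use three facts from [17, Propositions 6.1 and 6.3, Lemma 5.3]:

- the second fundamental form of $M$ has norm at most 1;
- points of $M$ at Euclidean distance at most $1/2$ are at geodesic distance at most 1;
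- a Euclidean ball of radius $r\le1/4$ centred on $M$ meets $M$ in volume at least $\omega_k(r/2)^k$.

The map $u\mapsto u/|u|$ is 4-Lipschitz on $\{|u|\ge1/2\}$. By the volume bound, a maximal $(\varepsilon/4)$-separated subset of $\{x'\in M:|x'-x|\ge1/2\}$ has at most $\Lambda(16/\varepsilon)^k$ points. This covers the directions of the long chords.

Every other chord is a positive multiple of
$$\Psi(t,v)=\frac{\exp_x(tv)-x}t=\int_0^1\xi_v'(rt)\,dr,\qquad0<t\le1,$$
where $v$ is a unit tangent vector and $\xi_v$ is the geodesic that it starts. Since $|\xi_v''|\le1$, we have $|\Psi|\ge1/2$, and $\Psi$ is $\frac12$-Lipschitz in $t$. The Gauss equation puts the sectional curvatures in $[-2,1]$. The Jacobi equation then shows that $\exp_x$ has Lipschitz constant at most $\sinh(\sqrt2)/\sqrt2<2$ on the unit ball, so $\Psi$ is 2-Lipschitz in $v$. The directions of the short chords therefore lie in a $C$-Lipschitz image of $(0,1]\times S^{k-1}$, which is covered by $(C/\varepsilon)^k$ balls. ∎

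For $M=\mathbb R^d$ we have $\Theta_x=S^{d-1}$, and Lemma 3 holds with $k=d-1$ and $\Lambda=1$. The proof of (1) uses nothing else about $M$, which justifies Remark 1.

The main step turns a test function at the coarse scale into one at the fine scale. We combine quantile smoothing, as used in certified robustness [10, 11], with an extension formula in the style of McShane [15]. We read the quantiles slightly below the median. This shift suppresses the polynomial factor of Lemma 3 in the upper tail, and nonnegativity controls the lower tail.

**Lemma 4.** *There is a universal $C_0$ such that the following holds with $A=\Lambda C_0^k$. For every bounded Lipschitz $h:\mathbb R^m\to\mathbb R$ and every $\beta\ge1$, there is a bounded Lipschitz $f:\mathbb R^d\to\mathbb R$ with*
$$\mathbb E\big(f(Y)-h(Y')\big)^2\le\Delta,\qquad\mathcal E_\nu(f)\le\beta^2\Delta,$$
*where*
$$\Delta=A\beta^{k-2}\mathcal E_{\nu'}(h)+Ae^{-k\beta^2/4}\|h\|^2 .$$

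*Proof.* We may assume $h\ge0$. In general, we treat $h_+$ and $h_-$ separately and subtract, which at most doubles $A$.

**Construction.** For $x\in M$, let $Q_x(t)$ be the $\Phi(t)$-quantile of $h(P(x)+Z')$, and let $e(x)=\mathbb E|\nabla h(P(x)+Z')|^2$. Since $P$ is 1-Lipschitz, (G1) gives
$$Q_x(t)\le Q_{x'}(t+|x-x'|).\tag{5}$$
Put $a=\sqrt k/\beta$ and define
$$F(y,t)=\inf_{x\in M}Q_x(t+w(x,y)),\qquad f(y)=\frac1a\int_{-2a}^{-a}F(y,t)\,dt .$$
By (G2), both functions are bounded and Lipschitz. By (4) and (5), for every $x\in M$,
$$Q_x(t-w(x,y))\le F(y,t)\le Q_x(t+w(x,y)).\tag{6}$$
Also $F(y',t)\le F(y,t+|y-y'|)$. Integrating in $t$ and letting $y'\to y$, we find that wherever $f$ is differentiable,
$$a|\nabla f(y)|\le F(y,-a)-F(y,-2a).\tag{7}$$

Fix $x\in M$. Write $Q=Q_x$ and $W=w(x,x+Z)$, and let
$$U=(Q(W-a)-Q(0))_+,\qquad V=Q(0)-Q(-W-2a).$$
By (6), $F(x+Z,t)$ lies in $[Q(0)-V,\,Q(0)+U]$ for all $t\in[-2a,-a]$. With (7), this gives
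$$|f(x+Z)-Q(0)|\le U+V,\qquad|\nabla f(x+Z)|\le\beta(U+V).\tag{8}$$
The functions $v_\pm(t)=(Q(\pm t)-Q(0))^2$ are continuous and nondecreasing on $[0,\infty)$. By Fubini's theorem and (3),
$$\int_0^\infty(1+t^2)\bar\Phi(t)\,dv_\pm(t)\le\int_0^\infty v_\pm(t)(1+t^2)\varphi(t)\,dt\le7e(x).\tag{9}$$

**The upper deviation.** For $t\ge0$ we have $\bar\Phi(t+a)\le e^{-at}\bar\Phi(t)$. Put $u=t/\sqrt k$. Since $a\le\sqrt k$, Lemma 3 gives
$$\mathbb P(W>t+a)\le\Lambda C^k(2+u)^ke^{-ku/\beta}\,\bar\Phi(t)\le\Lambda C^k\beta^{k-2}(1+t^2)\bar\Phi(t).$$
In the last step we used $k\ge2$, $(2+u)e^{-u/\beta}\le3\beta$ and $(2+u)^2\le8(1+t^2)$. By (9),
$$\mathbb EU^2=\int_0^\infty\mathbb P(W>t+a)\,dv_+(t)\le\Lambda C^k\beta^{k-2}e(x).$$

**The lower deviation.** Let $R=\beta\sqrt k$, so that $aR=k$. We claim that
$$\mathbb P(W+2a>t)\le\Lambda C^k(1+t/\sqrt k)^k\bar\Phi(t)\qquad\text{for }0\le t\le R.\tag{10}$$
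If $t\le2a$, this holds because $\bar\Phi(t)\ge\bar\Phi(2\sqrt k)\ge C^{-k}$. Otherwise, the bound $\varphi(t)/\bar\Phi(t)\le1+t$ on $[0,\infty)$ gives
$$\bar\Phi(t-2a)\le e^{2a(1+t)}\bar\Phi(t)\le e^{4k}\bar\Phi(t),$$
and (10) follows from Lemma 3.

On $[0,R]$, the right side of (10) is at most $\Lambda C^k\beta^{k-2}(1+t^2)\bar\Phi(t)$. At $t=R$ it is at most $\Lambda C^k\beta^ke^{-k\beta^2/2}\le\Lambda C^ke^{-k\beta^2/4}$. Since $h\ge0$ and $Q(0)$ is a median,
$$v_-(\infty)\le Q(0)^2\le2\,\mathbb Eh^2(P(x)+Z').$$
Splitting the integral at $R$ and using (9), we obtain
$$\mathbb EV^2=\int_0^\infty\mathbb P(W+2a>t)\,dv_-(t)\le\Lambda C^k\Big(\beta^{k-2}e(x)+e^{-k\beta^2/4}\,\mathbb Eh^2(P(x)+Z')\Big).$$

Finally, (3) gives $\mathbb E(h(P(x)+Z')-Q(0))^2\le7e(x)$. We combine these three estimates with (8) and integrate over $x\sim p$. ∎

*Proof of Theorem 2.* For $t\ge1$ let $\beta_t^2=C_1(1+\log(\Lambda t)/k)$. We have $\beta^2e^{-k\beta^2/8}\le2$ and $e^{-k\beta_t^2/8}=(e^k\Lambda t)^{-C_1/8}$. So for a large enough universal $C_1$,
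$$tA\beta^2e^{-k\beta^2/4}\le\frac1{128}\qquad\text{for all }\beta\ge\beta_t.\tag{11}$$
Any universal multiple of $A\beta_t^k$ is at most $\Gamma(t)$, once the constant in $\Gamma$ is large enough.

**The Poincaré inequality.** Let $c=c_{PI}(\nu)\ge1$, and let $h$ have mean 0 and variance 1 under $\nu'$. Apply Lemma 4 with $\beta=\beta_c$. The triangle inequality for standard deviations gives
$$1\le\sqrt{\operatorname{Var}_\nu f}+\sqrt\Delta\le2\beta_c\sqrt{c\Delta}.$$
By (11), $1\le4cA\beta_c^k\,\mathcal E_{\nu'}(h)+1/32$. This proves (1).

**Functions of small support.** Now let $c=c_{LS}(\nu)$ and $D=2\rho$. Suppose that $\|h\|=1$ and that $\alpha=\nu'(h\ne0)\le1/16$. Put $\ell=\log(1/\alpha)$ and $\varepsilon=\mathcal E_{\nu'}(h)$. We claim that
$$\ell\le H\varepsilon,\qquad\text{where } H=6cA\beta_c^k+4+128A\beta_1^kD^2.\tag{12}$$

Suppose first that $A\beta_1^{k-2}\varepsilon\ge1/128$. By (F4) and Lemma 1, $\ell\le4\varepsilon+D^2\le H\varepsilon$.

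Otherwise, let $\beta$ be the largest number in $[\beta_1,\beta_c]$ with $A\beta^{k-2}\varepsilon\le1/128$, and take $f$ from Lemma 4. By (11) with $t=1$, the second term of $\Delta$ is also at most $1/128$, so $\sqrt\Delta\le1/8$. For the event $B=\{h(Y')\ne0\}$, it follows that
$$\mathbb E[f(Y)^21_B]\ge(7/8)^2,\qquad\mathbb Ef(Y)^2\le(9/8)^2 .$$
Apply (F4) on the joint probability space of $(Y,Y')$. Since $\log2\le\ell/4$, we get
$$\ell\le3\operatorname{Ent}_\nu(f^2)\le3c\beta^2\Delta .$$
If $\beta=\beta_c$, then (11) bounds the right side by $3cA\beta_c^k\varepsilon+3/128$, and $3/128\le\ell/2$. If $\beta<\beta_c$, the first term of $\Delta$ equals $1/128$ and dominates the second. In both cases $\ell\le6cA\beta_c^k\varepsilon$, which proves (12).

**The log-Sobolev inequality.** We finish with the dyadic truncation of [4]. Let $\|h\|=1$, and for $j\ge2$ let $h_j=\min\{(|h|-2^j)_+,2^j\}$. Then $\nu'(h_j\ne0)\le4^{-j}$, so (12) applied to a multiple of $h_j$ gives
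$$4^j\,\nu'(|h|\ge2^{j+1})\,j\log4\le H\,\mathcal E_{\nu'}(h_j).$$
Since $\sum_j\mathcal E_{\nu'}(h_j)\le\mathcal E_{\nu'}(h)$,
$$\operatorname{Ent}_{\nu'}(h^2)\le\log64+\sum_{j\ge2}4^{j+2}\,\nu'(|h|\ge2^{j+1})\,(j+2)\log4\le\log64+32H\,\mathcal E_{\nu'}(h).$$
By (F3), $c_{LS}(\nu')\le32H+7c_{PI}(\nu')$. Together with (1) and $c_{PI}(\nu)\le c$, this proves (2). ∎

## D Proofs of the Lower Bounds from Section 4

*Proof of Theorem 3.* Write $k=d'$. In this proof, constants may depend on $M\subset\mathbb R^d$.

**A patch of the manifold.** Since $M$ contains no line, it has a unit-speed geodesic $\xi$ with $\xi''(0)\ne0$. Take $x_0=\xi(0)$ as the origin. Taylor expansion at $t$ gives
$$\xi(t)=t\xi'(t)-\tfrac12t^2\xi''(t)+O(t^3),$$
and $\xi''(t)$ is normal to $M$. So for small $t>0$, the vector $\xi(t)$ is neither normal nor tangent to $M$ at the point $\xi(t)$. Near that point, $x\mapsto|x|$ is therefore a submersion on $M$ and $x\mapsto x/|x|$ is an immersion. Hence there are $\ell_0,\ell_1>0$ and a smooth embedding $\psi:[0,1]^k\to M$ such that $|\psi(u)|=\ell_0+\ell_1u_1$ and $\theta(u)=\psi(u)/|\psi(u)|$ is bi-Lipschitz.

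**The measure.** Let $r=\sqrt{\log K}$, $L=r^2$ and $\sigma=1/L$. Dilate space by $L$, so that the noise has unit variance, and write $x(u)=L\psi(u)$.

Let $\mu_0$ be the normalized volume measure on the part of $LM$ within distance $1/(4r)$ of the origin. Let $\mu_1$ be the image under $x(\cdot)$ of the measure $e^{|x(u)|^2/2-r|x(u)|}du$ on the cube. Put $p=\alpha(\mu_0+\mu_1)$, where $\alpha$ is the normalizing constant. For large $r$ we have $\alpha\le e^{-cL^2}$. Then
$$\nu=p*\gamma=\alpha\nu_0+(1-\alpha)\nu_1,$$
where $\nu_0=\mu_0*\gamma$ and the probability density $\nu_1$ is given by
$$(1-\alpha)\nu_1(y)=\alpha\,\gamma(y)\int_{[0,1]^k}e^{|x(u)|(\langle y,\theta(u)\rangle-r)}du.\tag{13}$$

**The coarse scale.** The density of $\nu'=q*\gamma$ on $\mathbb R$ is
$$\nu'(t)=\alpha\varphi(t)\Big(\int e^{t|x|-|x|^2/2}d\mu_0(x)+\int e^{|x(u)|(t-r)}du\Big),$$
which is at most $3\alpha\varphi(t)$ for $t\le r$. Let $h$ equal 1 below $r-1/r$, equal 0 above $r$, and be linear in between. Then
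$$\int h^2d\nu'\ge\alpha/2,\qquad\nu'(h\ne0)\le3\alpha,\qquad\mathcal E_{\nu'}(h)\le C\alpha r^2\bar\Phi(r).$$
By Cauchy–Schwarz and (F4), respectively,
$$c_{PI}(\nu')\ge\frac c{r^2\bar\Phi(r)},\qquad c_{LS}(\nu')\ge\frac{cL^2}{r^2\bar\Phi(r)}.\tag{14}$$

**The two components at the fine scale.** By the bound of [9, Corollary 1] quoted in Section 4, $c_{LS}(\nu_0)\le C$.

A nondecreasing probability density $\lambda$ on $[0,1]$ has Poincaré constant at most 1, since
$$\int_0^1(f(u)-f(1))^2\lambda(u)\,du\le\int_0^1\lambda(u)\int_u^1f'(v)^2\,dv\,du\le\int_0^1f'^2\lambda .$$
For large $r$, the weight defining $\mu_1$ is nondecreasing in $u_1$ and constant in the other coordinates. By (F1) applied to $(u,z)\mapsto x(u)+z$, we get $c_{PI}(\nu_1)\le CL^2=Cr^4$.

**The routes between the components.** Choose a $(3/r)$-separated family of directions $\theta_j$ in $\theta([0,1]^k)$, with cardinality of order $r^k$. Let $B$ be the union of the sets
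$$B_j=\{y:\ r+2/r\le\langle y,\theta_j\rangle\le r+1,\ \ |y-\langle y,\theta_j\rangle\theta_j|\le1\}.$$
These sets are disjoint, because points of $B_j$ make an angle at most $1/r$ with $\theta_j$. On $B$ we have $|y|\le2r$, and so $1/2\le\nu_0/\gamma\le2$. Hence
$$b:=\nu_0(B)\asymp r^k\bar\Phi(r),\qquad\log(1/b)\asymp r^2 .$$
If $y\in B_j$ and $|\theta(u)-\theta_j|\le1/(2r^2)$, then $\langle y,\theta(u)\rangle\ge r+1/r$. Such $u$ have measure at least $cr^{-2k}$, so the integral in (13) is at least $cr^{-2k}e^{\ell_0r}$. For large $r$, therefore,
$$(1-\alpha)\nu_1\ge r^6\alpha\nu_0\qquad\text{on }B.\tag{15}$$

Following the approach to two-component mixtures in [8], we bound the difference of the means $m_i=\int f\,d\nu_i$. We have
$$\alpha b\,(m_0-m_1)^2\le2\alpha\int_B(f-m_0)^2d\nu_0+2\alpha\int_B(f-m_1)^2d\nu_0 .$$
By (F4) and $c_{LS}(\nu_0)\le C$, the first term is at most $Cr^{-2}\alpha\,\mathcal E_{\nu_0}(f)$. By (15) and $c_{PI}(\nu_1)\le Cr^4$, the second is at most $Cr^{-2}(1-\alpha)\mathcal E_{\nu_1}(f)$. Thus $\alpha(m_0-m_1)^2\le C\mathcal E_\nu(f)/(br^2)$. Now
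$$\operatorname{Var}_\nu f=\alpha\operatorname{Var}_{\nu_0}f+(1-\alpha)\operatorname{Var}_{\nu_1}f+\alpha(1-\alpha)(m_0-m_1)^2 .$$
This gives the first bound below. The second follows from it by Lemma 1 and (F3), as the support has diameter at most $CL$:
$$c_{PI}(\nu)\le\frac C{r^{k+2}\bar\Phi(r)},\qquad c_{LS}(\nu)\le\frac{CL^2}{r^{k+2}\bar\Phi(r)}.$$
For large $r$ both are at most $e^{r^2}=K$. Comparing with (14), both ratios are at least $cr^k=c(\log K)^{k/2}$. ∎

*Proof of Proposition 2.* Dilate by $L=1/\sigma$, and use coordinates in the plane of the disc. Define a Lipschitz curve by
$$\xi(t)=\sqrt{3-2t^2}\,\big(\sin\tfrac{\pi t}2,\ \cos\tfrac{\pi t}2\big)\quad(|t|\le1),\qquad\xi(t)=\operatorname{sign}(t)\,e_1\quad(|t|\ge1).$$
Let $\mu$ be the law of $L\xi(N/L)$ for a standard normal variable $N$. Then $\mu*\gamma$ is a $C$-Lipschitz image of a standard Gaussian, so $c_{LS}(\mu*\gamma)\le C$.

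Put $\alpha=2\bar\Phi(L)e^{-L^2/2}$ and $p=(\mu+\alpha\delta_0)/(1+\alpha)$. Since $\mu$ has atoms of mass $\bar\Phi(L)$ at $\pm Le_1$,
$$(\mu*\gamma)(y)\ge\alpha\,\gamma(y)\cosh(Ly_1)\ge\alpha\,\gamma(y).$$
So the added atom changes the noisy density by a factor of at most 2, and (F2) gives $c_{LS}(p*\gamma)\le C$.

After downsampling, all of $\mu$ lies on one side of the atom and no longer hides it. For $t\le0$, the density $\nu'=q*\gamma$ satisfies
$$\alpha\le(1+\alpha)\frac{\nu'(t)}{\varphi(t)}\le\alpha+\int e^{-|x|^2/2}d\mu(x)=2\alpha+\frac{e^{-3L^2/2}}{\sqrt{2\pi}}\int_{-L}^Le^{u^2/2}du\le C\alpha .$$
Let $h$ be a fixed nonzero Lipschitz function supported in $[-1,0]$. Then $\int h^2d\nu'\ge c\alpha$, while $\mathcal E_{\nu'}(h)\le C\alpha$ and $\nu'(h\ne0)\le C\alpha$. By (F4),
$$c_{LS}(\nu')\ge c\log\frac1{C\alpha}\ge cL^2$$
for large $L$. Undoing the dilation multiplies both constants by $\sigma^2$, which completes the proof. ∎
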